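\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[margin=1.2in]{geometry}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\ZG}{\mathrm{Z}_{\G}}
\newcommand{\PG}{\mathrm{P}_{\G}}
\newcommand{\rb}{\mathrm{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\tr}{tr}

\title{An elementary proof of the connectivity and degeneracy bounds
for the Gaussian rank of a graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
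The Gaussian rank of a graph is the least sample size at which every generic
sample has a maximum likelihood estimator in the associated graphical Gaussian
model. Ben-David proved that it is at least one more than the subgraph
connectivity number and at most one more than the degeneracy number. His lower
bound rests on the theorem of Lov\'asz, Saks and Schrijver on orthogonal
representations in general position. We give a short self-contained proof of
both bounds. In particular, we obtain the required representations by a single
induction on the number of vertices, using only linear algebra and continuity.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a graphical Gaussian model the maximum likelihood estimator (MLE) of the
covariance matrix may exist with far fewer observations than variables. The
question of how many are needed goes back to Dempster \cite{D72}. Ben-David
\cite{BD14} studied the following version of it, in which a sample of size $n$
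is called \emph{generic} if all principal minors of order $n$ of its sample
covariance matrix are non-zero.

\medskip
\noindent\textbf{Problem.} Given a graph $\G$, find the least $n\ge1$ such that
every generic sample of size $n$ has an MLE in the model of $\G$.
\medskip

This number is the \emph{Gaussian rank} $\rb(\G)$. It is an upper bound for the
maximum likelihood threshold, which asks for existence only with probability
one; for the latter see \cite{Buhl93,Uh12,GS18,BS19,B24}. The main theorem of
\cite{BD14} compares $\rb(\G)$ with the largest vertex connectivity
$\kappa^*(\G)$ and the largest minimum degree $\delta^*(\G)$ of a subgraph
of~$\G$.

\begin{Theorem}[Ben-David \cite{BD14}]\label{thm:main}
Every graph $\G$ satisfies
\begin{equation}\label{eq:main}
\kappa^*(\G)+1\le \rb(\G)\le \delta^*(\G)+1 .
\end{equation}
\end{Theorem}

In \cite{BD14} the upper bound is obtained by following the Gaussian rank under
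vertex deletion, through a series of lemmas on Schur complements. The real
difficulty is in the lower bound, which is deduced from the theorem that a
$k$-connected graph on $p$ vertices has an orthogonal representation in general
position in $\R^{p-k}$. We know of two approaches to that theorem.
\begin{itemize}
\item[(R1)] Lov\'asz, Saks and Schrijver \cite{L89,L00} (see also \cite{L19})
order the vertices and choose the vectors at random, one after another. They
show that all orderings lead to distributions with the same null sets. This
takes a double induction, on a position in the ordering and on the length of a
path.
\item[(R2)] Gortler and Theran \cite{GT23} keep the orderings and the double
induction, but argue with dense sets in place of probabilities. They use a
polynomial parametrization of the construction, the Zariski topology, and
stratifications of semi-algebraic sets.
\end{itemize}

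Our proof of Theorem \ref{thm:main} assumes neither this theorem nor any lemma
of \cite{BD14}. Its new ingredient is the induction statement of Lemma
\ref{lem:key}: \emph{a representation that is in general position except at one
vertex is a limit of representations in general position.} With this statement
there is no sequential construction to analyze and no orderings to compare. One
induction suffices, and no measure theory or algebraic geometry is involved.
Two ideas in its proof are borrowed. That adjacent vertices can exchange roles,
and that connectivity propagates this exchange, comes from \cite{L89}. The use
of density, ending in an intersection of dense open sets, comes from
\cite{GT23}. The remaining steps are short forms of known arguments and are
credited where they occur.

Section \ref{sec:pre} fixes the definitions. Section \ref{sec:grank} turns the
existence of the MLE into a condition in linear algebra. Section \ref{sec:main}
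proves the upper bound and then the lower bound, and Section \ref{sec:app}
recalls some cases in which they meet.

\section{Preliminaries}\label{sec:pre}

\subsection{Graphs and graph parameters}
Throughout, $\G=(V,E)$ is a simple graph with $p\ge1$ vertices, labelled
$1,\ldots,p$ when they index a matrix. We write $\G[W]$ for the subgraph induced
by $W\subseteq V$, and $\G-v$ for $\G[V\setminus\{v\}]$. A \emph{non-neighbor}
of $v$ is a vertex different from $v$ and not adjacent to it. A graph is
\emph{$k$-connected} if it has more than $k$ vertices and every deletion of fewer
than $k$ vertices leaves a connected graph. The largest such $k\ge0$ is
$\kappa(\G)$, and $\delta(\G)$ is the minimum degree. The \emph{subgraph
connectivity number} and the \emph{degeneracy number} are
\[
\kappa^*(\G)=\max_{\Hc\subseteq\G}\kappa(\Hc)
\qquad\text{and}\qquad
\delta^*(\G)=\max_{\Hc\subseteq\G}\delta(\Hc).
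\]
Both are at most $p-1$.

\subsection{Vectors in general position}
A finite family of vectors in $\R^d$ is \emph{in general position} if each
subfamily with at most $d$ members is linearly independent. This is an open
condition. The columns of a matrix with $d$ rows are in general position exactly
when each non-zero vector in its null space has more than $d$ non-zero entries.

\subsection{The maximum likelihood problem}
We write $A\succeq0$ and $A\succ0$ for positive semidefinite and positive
definite symmetric matrices. Let $\ZG$ be the space of symmetric $p\times p$
matrices whose $(i,j)$ entry vanishes whenever $i$ and $j$ are distinct and
non-adjacent. The model of $\G$ consists of the distributions
$\mathcal{N}_p(0,K^{-1})$ with $K$ in $\PG=\{K\in\ZG: K\succ0\}$.

A sample of size $n\le p$ is an $n\times p$ matrix $X$ with the observations as
rows. Its sample covariance matrix is $\Sc=X^\top X/n$. Since $n\Sc$ is the Gram
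matrix of the columns of $X$, the sample is generic if and only if these columns
are in general position in $\R^n$. Up to a positive factor and an additive
constant, the log-likelihood is
\[
\ell(K)=\log\det K-\tr(\Sc K),
\]
and the MLE exists when $\ell$ attains a maximum on $\PG$.

\section{The Gaussian rank of a graph}\label{sec:grank}

An \emph{obstruction} for a sample $X$ is a matrix $\Omega\in\ZG$ such that
\[
\Omega\succeq0,\qquad \Omega\ne0,\qquad X\Omega=0 .
\]
By the next proposition, $\rb(\G)$ is the least $n\ge1$ for which no generic
sample of size $n$ has an obstruction. The criterion is standard (see
\cite{BS19} or \cite[Lemma 3.9]{B24}); we include a proof.

\begin{Proposition}\label{prop:alt}
A sample has an MLE if and only if it has no obstruction.
\end{Proposition}

\begin{proof}
For $\Omega\succeq0$ the number $\tr(\Sc\Omega)=\|X\Omega^{1/2}\|_F^2/n$ is
non-negative, and it vanishes exactly when $X\Omega=0$. If $\Omega$ is an
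obstruction, then $\ell(K+\Omega)>\ell(K)$ for all $K\in\PG$, because the
determinant increases and the trace term does not change. So $\ell$ has no
maximum.

If there is no obstruction, then $\tr(\Sc\Omega)$ has a minimum $c>0$ on the
compact set $\{\Omega\in\ZG:\Omega\succeq0,\ \tr\Omega=1\}$. Hence
$\ell(K)\le\sum_i(\log\lambda_i-c\lambda_i)$, where the $\lambda_i$ are the
eigenvalues of $K$. The function $\log\lambda-c\lambda$ is bounded above and
tends to $-\infty$ at $0$ and at $\infty$. Therefore
$\{K\in\PG:\ell(K)\ge\ell(I)\}$ is compact, and $\ell$ attains its maximum.
\end{proof}

\begin{Remark}
The Gaussian rank is also described in \cite{BD14} by asking for a matrix
$P\succ0$ that agrees with $\Sc$ on the diagonal and on the edges. This is the
same condition. At a maximizer $K$ we have $\tr((K^{-1}-\Sc)B)=0$ for all
$B\in\ZG$, so $P=K^{-1}$ will do. Conversely, such a $P$ excludes obstructions,
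since $\tr(\Sc\Omega)=\tr(P\Omega)>0$ for every non-zero $\Omega\succeq0$ in
$\ZG$.
\end{Remark}

\section{The proof of Theorem \ref{thm:main}}\label{sec:main}

\subsection{The upper bound:
\texorpdfstring{$\rb(\G)\le\delta^*(\G)+1$}{degeneracy}}
It is enough to look at one column of an obstruction. This is the vertex
addition argument of rigidity theory; compare
\cite[Proposition 3.5 and Theorem 3.7]{GS18}.

\begin{proof}[Proof of the upper bound]
Let $n=\delta^*(\G)+1$, and suppose that a generic sample $X$ of size $n$ has an
obstruction $\Omega$. Let $W\ne\emptyset$ index the non-zero columns of
$\Omega$; by symmetry it also indexes the non-zero rows. Some $v\in W$ has at
most $n-1$ neighbors in $\G[W]$. Column $v$ of $\Omega$ is then a non-zero null
vector of $X$ with at most $n$ non-zero entries. This is impossible, since the
columns of $X$ are in general position.
\end{proof}

\subsection{The lower bound:
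\texorpdfstring{$\kappa^*(\G)+1\le\rb(\G)$}{connectivity}}
Fix $d\ge1$. An \emph{orthogonal representation} of $\G$ is a family
$\bu=(\bu_i)_{i\in V}$ of vectors in $\R^d$, possibly zero, such that
$\bu_i^\top\bu_j=0$ whenever $i$ and $j$ are distinct and non-adjacent. Inside
$(\R^d)^V$ consider the sets
\begin{align*}
R(\G)&=\{\text{orthogonal representations $\bu$ with
$(\bu_i)_{i\in V}$ in general position}\},\\
R_v(\G)&=\{\text{orthogonal representations $\bu$ with
$(\bu_i)_{i\ne v}$ in general position}\}.
\end{align*}
A bar denotes Euclidean closure. We use connectivity in the following form,
which passes to induced subgraphs:
\begin{equation}\label{eq:star}
\text{every set of more than $d$ vertices induces a connected subgraph.}
\tag{$\star$}
\end{equation}
Under \eqref{eq:star} each vertex has fewer than $d$ non-neighbors, since a
vertex and $d$ of its non-neighbors would induce a disconnected subgraph.

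\begin{Lemma}\label{lem:key}
If $\G$ satisfies \eqref{eq:star}, then $R_v(\G)\subseteq\overline{R(\G)}$ for
every vertex $v$.
\end{Lemma}

\begin{proof}
We use induction on $p$. Suppose first that $p\le d$, and let $\bu\in R_v(\G)$.
Choose $\bz\ne0$ orthogonal to the $p-1$ independent vectors $\bu_i$, $i\ne v$.
Replacing $\bu_v$ by $\bu_v+t\bz$ preserves the orthogonality relations, and for
all but at most one $t$ it makes the $p$ vectors independent. Letting $t\to0$
gives $\bu\in\overline{R(\G)}$.

Now let $p>d$. We claim that
\begin{equation}\label{eq:edge}
R_v(\G)\subseteq\overline{R_w(\G)}\qquad\text{whenever $v$ and $w$ are adjacent.}
\end{equation}
Let $\bu\in R_v(\G)$. Its restriction to $\G-w$ lies in $R_v(\G-w)$, so by
induction it is the limit of a sequence $\bu^{(m)}\in R(\G-w)$. Let $M$ and
$M_m$ have as columns the vectors that $\bu$ and $\bu^{(m)}$ assign to the
non-neighbors of $w$. There are fewer than $d$ of these vertices, and \emph{$v$
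is not one of them}. So $M$, like each $M_m$, has independent columns. Extend
$\bu^{(m)}$ to $w$ by the orthogonal projection
\[
\bu^{(m)}_w=\bu_w-M_m(M_m^\top M_m)^{-1}M_m^\top\bu_w ,
\]
read as $\bu_w$ if $w$ has no non-neighbors. Then $M_m^\top\bu^{(m)}_w=0$, so the
extended family lies in $R_w(\G)$. Since $M_m\to M$, the matrix $M^\top M$ is
invertible, and $M^\top\bu_w=0$, we have $\bu^{(m)}_w\to\bu_w$. This proves
\eqref{eq:edge}.

By \eqref{eq:star} the graph $\G$ is connected, so \eqref{eq:edge} shows that
all the sets $R_v(\G)$ have the same closure $C$. The points of $C$ are
orthogonal representations and general position is an open condition, so each
$R_v(\G)$ is open and dense in $C$. The finite intersection $\bigcap_v R_v(\G)$
is therefore dense in $C$. This intersection is $R(\G)$, because each set of at
most $d<p$ vertices omits some vertex.
\end{proof}

\begin{Theorem}[Lov\'asz, Saks and Schrijver \cite{L89,L00}]\label{thm:LSS}
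If $\G$ satisfies \eqref{eq:star}, then $R(\G)\ne\emptyset$.
\end{Theorem}

\begin{proof}
For a single vertex take any non-zero vector, and then add the other vertices
one at a time. A member of $R(\G-v)$ extends by $\bu_v=0$ to a member of
$R_v(\G)$, so Lemma \ref{lem:key} gives $R(\G)\ne\emptyset$.
\end{proof}

It remains to turn a representation into a sample. As in \cite{BD14}, and in
Alfakih's work on universal rigidity \cite{A17}, this is done by passing to a
null space.

\begin{proof}[Proof of the lower bound]
For each $n$ with $1\le n\le\kappa^*(\G)$ we construct a generic sample of size
$n$ that has an obstruction. Take an $n$-connected subgraph $\Hc$ of $\G$, say
on the vertices $1,\ldots,q$, and put $d=q-n\ge1$. Then $\Hc$ satisfies
\eqref{eq:star}. By Theorem \ref{thm:LSS} there is a $d\times q$ matrix $U$
whose columns $\bu_1,\ldots,\bu_q$ form a member of $R(\Hc)$. It has rank $d$.
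Let $Y$ be an $n\times q$ matrix whose rows are a basis of the null space
of~$U$.

The null space of $Y$ is the range of $U^\top$. A non-zero vector $U^\top\bz$
has at most $d-1$ zero entries, because any $d$ of the $\bu_i$ span $\R^d$. It
thus has at least $q-d+1=n+1$ non-zero entries, which means that the columns of
$Y$ are in general position in $\R^n$. Append $p-q$ further columns to $Y$,
choosing each outside the finitely many proper subspaces spanned by $n-1$
earlier columns. The result is a generic sample $X$.

The $p\times p$ matrix
\[
\Omega=\begin{pmatrix}U^\top U&0\\0&0\end{pmatrix}
\]
is non-zero and positive semidefinite. It lies in $\ZG$, since vertices of $\Hc$
that are non-adjacent in $\G$ are also non-adjacent in $\Hc$. Finally,
$YU^\top=0$ gives $X\Omega=0$. By Proposition \ref{prop:alt} the sample $X$ has
no MLE. Hence $\rb(\G)>\kappa^*(\G)$.
\end{proof}

\section{Some applications of Theorem \ref{thm:main}}\label{sec:app}

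Whenever $\kappa^*(\G)=\delta^*(\G)$, the bounds \eqref{eq:main} give
$\rb(\G)=\delta^*(\G)+1$. We recall some examples from \cite{BD14}. Both
parameters equal $2$ for cycles and for grids with at least two rows and two
columns, so these graphs have Gaussian rank $3$. For the complete bipartite
graph $K_{a,b}$ both equal $\min\{a,b\}$, so $\rb(K_{a,b})=\min\{a,b\}+1$.
Planar graphs have $\delta^*\le5$ and hence Gaussian rank at most $6$, a value
attained by the $5$-connected graph of the icosahedron.

\end{document}
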